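# How Much Degree Heterogeneity Can a Block Model Hide?

Claude

*Autonomous unpublished manuscript*

## Summary

We ask when it is possible at all to choose between ordinary and degree-corrected block models on a sparse graph. The graph has $n$ nodes, constant average degree, and $k$ blocks with positive affinities. Its degree parameters are $1+\epsilon\xi_u$ with $\epsilon\to0$, and the null hypothesis comprises every ordinary block model with at most $K\ge k$ blocks. The $\xi_u$ are independent, identically distributed, bounded, centered, independent of the blocks, and take more than $K$ values.

Below the threshold at which communities become detectable, we show that the critical size of $\epsilon$ for consistent testing is $n^{-1/(4K)}$. Above it, the critical size is $n^{-1/(4\lfloor K/k\rfloor)}$, under a primitivity condition which covers all two-block models, all planted partitions, and all models whose blocks have distinct expected degrees. For two symmetric blocks and $K=2$, it jumps from $n^{-1/8}$ to $n^{-1/4}$ at the Kesten–Stigum threshold. One test, valid at every $n$ and requiring no knowledge of the parameters, attains both rates, though not in polynomial time. If, as conjectured, blocks of equal expected degree cannot be detected efficiently below the Kesten–Stigum threshold, then efficient tests are held to the slower rate there, even where the faster rate is attainable.

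## 1. Introduction

The nodes of a network differ both in whom they link to and in how many links they have. The stochastic block model (Holland et al., 1983) explains both differences by membership in a few latent groups. The degree-corrected block model (Karrer & Newman, 2011) gives the second difference its own explanation, a multiplier $\theta_u$ for each node. Since the two models can divide the same graph very differently, one would like the data to decide between them.

Yan et al. (2014) cast this decision as a hypothesis test. They showed that $\chi^2$ calibration of the likelihood ratio is inappropriate for sparse graphs, and derived a replacement under the assumption that both posteriors concentrate on one block assignment. Their motivation was that an ordinary block model, faced with uneven degrees, tends to sort nodes into high- and low-degree blocks.

That tendency also limits the power of any test. An ordinary model which sorts nodes by degree may describe the communities badly and still reproduce the distribution of the graph very well. It has only $K$ blocks, however, and those spent on communities cannot be spent on degrees. How much heterogeneity can it absorb?

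We show that the answer depends on whether the communities are detectable. Let the $\theta_u$ be independent perturbations of $1$, of size $\epsilon$, taking sufficiently many values. If the communities are undetectable, the null can ignore them and use all $K$ blocks to imitate the degrees. Heterogeneity then stays hidden up to $\epsilon\asymp n^{-1/(4K)}$. If they are detectable, and the model is primitive in the sense of §2.3, the null must represent all $k$ of them. Some community then gets at most $\lfloor K/k\rfloor$ blocks, and the critical size falls to $n^{-1/(4\lfloor K/k\rfloor)}$. This happens arbitrarily close to the threshold, however poorly the labels can be estimated. The conjectured computational hardness of community detection (Decelle et al., 2011) therefore carries over to testing for degree correction.

The closest earlier work is that of Mukherjee & Sen (2021), which follows the study of the one-block case by Mukherjee et al. (2018). They find detection boundaries for a set of nodes with raised $\theta_u$, in two equal blocks whose affinities are the same under both hypotheses. The null therefore cannot rearrange its blocks. Goodness-of-fit tests with unknown affinities (Lei, 2016; Zhang & Amini, 2023) are analyzed under growing degrees and accurate label estimates. Yanchenko et al. (2026) use edge splitting to obtain finite-sample validity, but leave open the theory of their test's power for ordinary against degree-corrected models with the same number of blocks. We know of no earlier detection boundary for this problem with bounded degrees and unknown affinities.

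Several of our tools come from the theory of mixtures. Counting components by the rank of a moment matrix goes back to Lindsay (1989) and Dacunha-Castelle & Gassiat (1997). Slow rates caused by spare components, and the use of moment matching to prove them, appear in Heinrich & Kahn (2018) and Wu & Yang (2020). To pass from detectability to correlation with the labels we use an argument of Mossel et al. (2024). The main new step is to turn this correlation, which may have only constant probability and may distinguish only some of the blocks, into a set of node weights that separates all the blocks with high probability.

## 2. Poisson Block Models

Given a symmetric non-negative matrix $\Omega$, draw $B_{uv}\sim\mathrm{Poi}(\Omega_{uv}/2)$ independently for all ordered pairs $(u,v)$. We observe the multigraph $A=B+B^T$, with degrees $d_u=\sum_vA_{uv}$. Thus $A_{uv}\sim\mathrm{Poi}(\Omega_{uv})$ for $u\ne v$. Like Karrer & Newman (2011), we keep self-loops, which makes several formulas exact.

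When $\Omega_{uv}=O(1/n)$, consistent tests transfer in both directions between this model and the simple graph with edge probabilities $\Omega_{uv}$. Conditioning $A$ to be simple, an event whose probability is bounded below, gives edge probabilities $\Omega_{uv}/(1+\Omega_{uv})$. Erasing loops and multiplicities gives $1-e^{-\Omega_{uv}}$. Both laws are within squared Hellinger distance $O(1/n)$ of the simple-graph model.

Throughout, "with high probability" means with probability tending to one, and $C$ denotes constants which do not depend on $n$.

### 2.1 The Ordinary Model

The null hypothesis $H_0$ is that $\Omega_{uv}=\omega_{G_uG_v}$ for some labels $G_u\in\{1,\dots,K\}$ and some symmetric non-negative matrix $\omega$. The number $K$ is fixed. The labels may be fixed or random, and $\omega$ may depend on $n$ in any way. Our impossibility results use only nulls with independent, identically distributed labels and $\omega=O(1/n)$.

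### 2.2 The Degree-Corrected Alternative

A *base model* consists of a positive probability vector $\gamma$ on $k\le K$ blocks and a symmetric $k\times k$ matrix $c$ with positive entries, scaled so that $\gamma^Tc\gamma=1$. Let $\nu$ be a distribution on $[-1,1]$ with mean zero. Draw all $G_u\sim\gamma$ and $\xi_u\sim\nu$ independently, and set
$$\theta_u=1+\epsilon\xi_u,\qquad \Omega_{uv}=\frac{\mu}{n}\,\theta_u\theta_v\,c_{G_uG_v}.$$
Here $\gamma$, $c$, $\nu$ and the average degree $\mu>0$ are fixed, while $\epsilon=\epsilon_n\to0$.

Call this law $P^\nu_{\mu,\epsilon}$. Write $Q^\nu_{\mu,\epsilon}$ for its one-block version, with $c=1$, and write $P_\mu$, $Q_\mu$ for the laws with $\epsilon=0$. A sequence of tests is *consistent* if its largest rejection probability over $H_0$ tends to zero and its power against $P^\nu_{\mu,\epsilon}$ tends to one.

### 2.3 Detectability and Primitivity

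The detection threshold of the base model is
$$\mu_*=\inf\{\mu:\ \|P_\mu-Q_\mu\|_{TV}\to1\}.$$
Deleting edges at random lowers $\mu$, so the distance tends to one for every $\mu>\mu_*$.

If the expected degrees $\mu(c\gamma)_r$ are not all equal, counting isolated nodes shows that $\mu_*=0$. Otherwise $c\gamma=\mathbf 1$. Let $\Gamma=\mathrm{diag}(\gamma)$, and in the equal-degree case put
$$\Delta=c-\mathbf 1\mathbf 1^T,\qquad \lambda=\|\Gamma^{1/2}\Delta\Gamma^{1/2}\|_{op}.$$
The Kesten–Stigum threshold is $\mu=\lambda^{-2}$.

A *symmetry* is a permutation of the blocks which preserves $\gamma$ and $c$. A partition of the blocks is *invariant* if every symmetry maps classes onto classes. It is *equitable* if, for each class $J$, the sum $\sum_{s\in J}c_{rs}\gamma_s$ depends on $r$ only through its class. The partition into singletons has both properties.

For $k\ge2$, let $j$ be the least number of classes in an invariant equitable partition with more than one class. The base model is *primitive* if $j=k$. The following models are primitive.

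- Every two-block model.
- Every model with distinct expected degrees, since blocks in one class of an equitable partition have equal expected degrees.
- Every planted partition, where $\gamma$ is uniform and $c_{rs}$ depends only on whether $r=s$, since all permutations are then symmetries.

## 3. A Moment-Matrix Test

We can regenerate $B$ from $A$ by orienting each edge with a fair coin. Coloring the arcs independently then splits $B$ into *pieces* which are independent given $\Omega$. A piece of fraction $p$ has independent $\mathrm{Poi}(p\Omega_{uv}/2)$ entries. This is an instance of data thinning (Neufeld et al., 2024).

Let $B'$ be a piece of fraction $p$, and let $w\in[0,1]^n$ be any vector of weights computed from the other pieces. For $z\in[0,1]$, define
$$(T_zw)_u=\prod_v(1-zw_v)^{B'_{uv}},$$
with $0^0=1$. Given $\Omega$ and $w$, these $n$ variables are independent, lie in $[0,1]$, and have means
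$$\exp\Big(-\frac{zp}{2}\sum_v\Omega_{uv}w_v\Big).\tag{1}$$
Our statistic is the smallest eigenvalue of the matrix
$$\widehat H(w)_{il}=\frac1n\sum_u\big(T_{(i+l)/(2K)}w\big)_u,\qquad 0\le i,l\le K .$$
Let $H(w)$ be its conditional mean, and identify $q\in\mathbb R^{K+1}$ with the polynomial $q(y)=\sum_iq_iy^i$. By (1),
$$q^TH(w)q=\frac1n\sum_uq(y_u)^2,\qquad y_u=\exp\Big(-\frac{p}{4K}\sum_v\Omega_{uv}w_v\Big).\tag{2}$$

**Proposition 1.** *For every $n$ and every way of choosing $w$, the test which rejects when*
$$\lambda_{\min}\{\widehat H(w)\}>(K+1)\{2\log(1/\alpha)/n\}^{1/2}\tag{3}$$
*has size at most $\alpha$ over $H_0$.*

*Proof.* Condition on the labels and on $w$. Under $H_0$ the $y_u$ take at most $K$ values, so some unit vector $q$ has $q(y_u)=0$ for all $u$. Then $q^T\widehat H(w)q$ is an average of $n$ independent variables of mean zero, each bounded in absolute value by $(\sum_i|q_i|)^2\le K+1$. It is also an upper bound on $\lambda_{\min}\{\widehat H(w)\}$, so Hoeffding's inequality gives the claim. ∎

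The power depends on how well $w$ tells the blocks apart. Under the alternative, define the *profile* $\rho(w)\in\mathbb R^k$ by
$$\rho_r(w)=\frac1n\sum_vc_{rG_v}\theta_vw_v .$$
With $\kappa=p\mu/2$, we then have $y_u=\exp\{-\kappa\theta_u\rho_{G_u}(w)/(2K)\}$.

**Lemma 1.** *Let $\mathcal C\subset(0,\infty)^k$ be a compact set of vectors, each taking at least $m$ distinct values, and let $L=\lfloor K/m\rfloor$. Suppose that $\rho(w)\in\mathcal C$ with high probability, that $\nu$ has more than $L$ support points, and that $n\epsilon^{4L}\to\infty$. Then, for fixed $p$ and $\alpha$, the test (3) rejects with high probability.*

*Proof.* For $\rho\in\mathcal C$ and a unit vector $q$, expand
$$f_r(x)=q\big(e^{-\kappa(1+x)\rho_r/(2K)}\big)=\sum_{i=0}^Lt_{ri}x^i+O(|x|^{L+1}).$$
The remainder is uniform in $\rho$ and $q$. If every $t_{ri}$ vanished, $q$ would have $m$ distinct zeros of multiplicity at least $L+1$. This is impossible, since $m(L+1)>K$. By compactness, $\max_{r,i}|t_{ri}|$ is bounded below by a positive constant.

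For each $r$, the matrix with entries $n^{-1}\sum_{u:G_u=r}\xi_u^{i+l}$, for $0\le i,l\le L$, converges in probability to $\gamma_r$ times a moment matrix of $\nu$. The limit is positive definite because $\nu$ has more than $L$ support points. Take the block $r$ which attains $\max_{r,i}|t_{ri}|$. With high probability, uniformly in $\rho$ and $q$,
$$\Big\{\frac1n\sum_{u:G_u=r}f_r(\epsilon\xi_u)^2\Big\}^{1/2}\ge C^{-1}\epsilon^L-C\epsilon^{L+1}.$$
By (2), $\lambda_{\min}\{H(w)\}\ge C^{-1}\epsilon^{2L}$ with high probability. Finally, $\widehat H(w)-H(w)=O_P(n^{-1/2})$, and $\epsilon^{2L}\gg n^{-1/2}$. ∎

Taking $w=\mathbf 1$ and $m=1$ gives a linear-time test which attains the rate $n^{-1/(4K)}$ for every base model.

## 4. The Limits of Model Selection

**Theorem 1.** *In the setting of §2, suppose either that $\mu<\mu_*$, and set $L=K$, or that $\mu>\mu_*$ and the base model is primitive, and set $L=\lfloor K/k\rfloor$.*

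*(a) If $\nu$ has more than $L$ support points and $n\epsilon^{4L}\to\infty$, a consistent test exists. Moreover, for each $\alpha\in(0,1)$, one sequence of tests, depending only on $K$ and $\alpha$, has size at most $\alpha$ for every $n$ and power tending to one against each such alternative.*

*(b) If $\nu$ has at most $L$ support points, or if $n\epsilon^{4L}$ is bounded, no test is consistent.*

*If $\mu>\mu_*$ and the base model is not primitive, then (a) holds with $L=\lfloor K/j\rfloor$ and (b) holds with $L=\lfloor K/k\rfloor$.*

The number $L$ counts the degree levels that the null can afford in every community it has to represent. We prove (b) first.

### 4.1 Splitting Blocks by Degree

**Proposition 2.** *Let $\nu$ and $\nu'$ be centered distributions on $[-1,1]$ with the same first $2L-1$ moments. For any base model and any $\mu$, if $n\epsilon^{4L}$ is bounded, then $P^\nu_{\mu,\epsilon}$ and $P^{\nu'}_{\mu,\epsilon}$ are mutually contiguous.*

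The proof is in Appendix A. The usual bound for product measures does not apply directly, because each edge involves two degree parameters.

*Proof of Theorem 1(b).* If $\nu$ has at most $L$ support points, let $\nu'=\nu$. Otherwise let $\nu'$ be its $L$-point Gauss quadrature, which is supported in $[-1,1]$ and matches $2L-1$ moments. In either case the models built from $\nu$ and $\nu'$ are contiguous.

First let $L=\lfloor K/k\rfloor$. Then $P^{\nu'}_{\mu,\epsilon}$ is an ordinary block model whose labels are the pairs $(G_u,\xi_u)$. It has at most $kL\le K$ blocks, so it belongs to $H_0$. By contiguity, a test with vanishing size has vanishing power. This step uses neither primitivity nor $\mu>\mu_*$.

Now let $\mu<\mu_*$ and $L=K$, and suppose that a consistent test exists. The law $Q^{\nu'}_{\mu,\epsilon}$ belongs to $H_0$. By contiguity, the test accepts with high probability under $Q^\nu_{\mu,\epsilon}$, while it rejects with high probability under $P^\nu_{\mu,\epsilon}$.

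Take any $\mu'>\mu$. Given a graph, draw the $\theta_u$ ourselves, and keep each edge or loop $uv$ independently with probability
$$\mu\theta_u\theta_v/\mu',\tag{4}$$
which is at most one for large $n$. This maps $P_{\mu'}$ to $P^\nu_{\mu,\epsilon}$ and $Q_{\mu'}$ to $Q^\nu_{\mu,\epsilon}$. Running the test on the result distinguishes $P_{\mu'}$ from $Q_{\mu'}$ with vanishing error. Choosing $\mu'<\mu_*$ gives a contradiction. ∎

### 4.2 Finding Weights that Separate the Blocks

When the expected degrees are equal, the profile of $w=\mathbf 1$ is asymptotically constant, and better weights must come from the communities. A single draw from the posterior need not separate all the blocks. We therefore take many draws, combine them, and let unused edges choose among the combinations. The next result, proved in Appendix B, supplies the starting point.

**Proposition 3.** *Suppose that $c\gamma=\mathbf 1$, $\mu_0>\mu_*$ and $\mu_0\lambda^2\ne1$. Every subsequence of values of $n$ has a further subsequence along which the following holds, for some block $a$ and some non-constant $\rho^*\in(0,\infty)^k$.*

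*For every $\eta>0$ there is an ordinary $k$-block model, with positive rational $\gamma'$ and affinities $c'/n$ for a positive rational $c'$, with this property. Let $A\sim P^\nu_{\mu_0,\epsilon}$, and draw $\lceil e^{\eta n}\rceil$ labelings independently from that model's posterior given $A$. With high probability, for every symmetry $\sigma$, some draw $g$ satisfies*
$$\max_r\big|\rho_r(w)-\rho^*_{\sigma(r)}\big|\le\eta,\qquad\text{where } w_u=1\{g_u=a\}.$$

A *recipe* is a procedure of the following form, in which all parameters are rational.

1. Split $B$ into a piece $B^0$ of fraction $p_0\in(0,1)$, and pieces $B^1,\dots,B^{K+2}$ of fraction $p=(1-p_0)/(K+2)$.
2. Draw $\lceil e^{\eta n}\rceil$ labelings from the posterior of a specified block model given $B^0+(B^0)^T$, and form the indicator vectors of a specified block. For a probability vector $b^0$ of length $N$, list all $b^0$-weighted averages of $N$-tuples of these indicators. Alternatively, take the *flat start*, which is the list $\{\mathbf 1\}$.
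3. For $i=1,\dots,K$, replace each listed $w$ by $b^i_0w+\sum_{l=1}^Kb^i_l\,T_{l/K}w$. Here $b^i$ is a probability vector and $T$ is computed from $B^i$.
4. Using $B^{K+1}$, select the listed vector $\widehat w$ which maximizes the smallest eigenvalue of the leading $m\times m$ submatrix of $\widehat H(w)$, for a specified $m\le K$.
5. Apply the test (3) to $\widehat w$, using $B^{K+2}$.

Step 3 is a sampled version of color refinement, the classical algorithm for finding equitable partitions.

*Proof of Theorem 1(a).* There are countably many recipes. Enumerate them, run the first $n$, with the $i$th at level $2^{-i}\alpha$, and reject if any of them does. By Proposition 1 the size is at most $\alpha$.

It is enough to show that every subsequence has a further subsequence along which some fixed recipe rejects with high probability. The power then tends to one for each $\alpha$, and letting $\alpha\to0$ slowly gives a consistent test.

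For $L=K$, use the flat start with $b^i_0=1$ for $i\ge1$. Then $\widehat w=\mathbf 1$, its profile tends to $c\gamma$, and Lemma 1 applies with $m=1$. From now on let $\mu>\mu_*$, $m=j$ and $L=\lfloor K/j\rfloor$. This includes the primitive case.

*The start.* If $c\gamma$ is not constant, use the flat start and put $\rho^0=c\gamma$. Otherwise choose $p_0$ so that $\mu_0=p_0\mu$ satisfies the conditions of Proposition 3, and pass to the subsequence given there. Let $N$ be the number of symmetries, and put
$$\rho^0_r=\sum_\sigma b^0_\sigma\,\rho^*_{\sigma(r)} .$$
Choose $b^0$ outside a finite union of hyperplanes, so that $\rho^0_r=\rho^0_s$ only if $\rho^*_{\sigma(r)}=\rho^*_{\sigma(s)}$ for every $\sigma$.

In both cases $\rho^0$ is positive, and its level sets form an invariant partition $\Pi_0$ with at least two classes. With high probability the list contains a vector whose profile is within $\eta$ of $\rho^0$ in every coordinate.

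*Refinement.* Obtain $\Pi_i$ from $\Pi_{i-1}$ by also separating $r$ from $r'$ whenever
$$\sum_{s\in J}c_{rs}\gamma_s\ne\sum_{s\in J}c_{r's}\gamma_s\quad\text{for some }J\in\Pi_{i-1}.$$
These partitions are invariant, and they stabilize within $k\le K$ steps. Thus $\Pi_K$ is invariant and equitable, and has at least $j$ classes.

Suppose that $\rho^{i-1}$ is positive and has level sets $\Pi_{i-1}$. Define
$$x^{(l)}_s=\exp(-\kappa l\rho^{i-1}_s/K),\qquad \rho^i=b^i_0\,\rho^{i-1}+\sum_{l=1}^Kb^i_l\,c\,\Gamma x^{(l)}.\tag{5}$$
By the Vandermonde determinant, $x^{(1)},\dots,x^{(K)}$ span exactly the vectors which are constant on the classes of $\Pi_{i-1}$. Two blocks therefore have equal coordinates in all $K+1$ vectors averaged in (5) if and only if they share a class of $\Pi_i$. Choosing $b^i$ outside finitely many hyperplanes makes the level sets of $\rho^i$ equal to $\Pi_i$. None of the vectors $b^i$ or $\rho^i$ depends on $\eta$.

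Now follow one listed vector whose initial profile is within $\eta$ of $\rho^0$. At each round, (1), conditional independence and $\epsilon\to0$ give
$$\rho_r(T_zw)=\sum_sc_{rs}\gamma_s\,e^{-z\kappa\rho_s(w)}+o_P(1).$$
The map in (5) is Lipschitz on non-negative vectors. So with high probability the final list contains a vector whose profile is within $C\eta$ of $\rho^K$, where $C$ does not depend on $\eta$.

*Selection.* Let $\psi(\rho)$ be the smallest eigenvalue of the matrix
$$\Big(\sum_r\gamma_r\,e^{-(i+l)\kappa\rho_r/(2K)}\Big)_{0\le i,l<j}.$$
The function $\psi$ is continuous, and it is positive exactly when $\rho$ takes at least $j$ values. In particular $\psi(\rho^K)>0$.

The list has at most $\lceil e^{\eta n}\rceil^N$ members, with $N=1$ for the flat start. By Hoeffding's inequality and a union bound, with high probability every entry of $\widehat H(w)-H(w)$ is at most $(N\eta)^{1/2}$ in absolute value, for every listed $w$. Since $\epsilon\to0$ and the block proportions converge to $\gamma$, the criterion in Step 4 is then uniformly within $C\eta^{1/2}$ of $\psi\{\rho(w)\}$.

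Fix a sufficiently small rational $\eta$. Then $\psi\{\rho(\widehat w)\}\ge\psi(\rho^K)/2$ with high probability. Every profile also satisfies
$$0\le\rho_r\le2c_{\max},\qquad c_{\max}\min_r\rho_r\ge c_{\min}\max_r\rho_r,$$
where $c_{\min}$ and $c_{\max}$ are the extreme entries of $c$. As $j\ge2$, these conditions together define a compact set of strictly positive vectors, each taking at least $j$ values. Lemma 1 shows that Step 5 rejects with high probability. ∎

### 4.3 The Cost of Computation

Recipes with a flat start run in linear time. The others sample from a posterior exponentially often. In some regimes, an efficient substitute would contradict a standard conjecture. Below, we count a draw of $\theta_u$ or a toss of a biased coin as one step.

**Theorem 2.** *Suppose that $n\epsilon^{4K}$ is bounded and that some polynomial-time test is consistent against $P^\nu_{\mu,\epsilon}$. Then for every $\mu'>\mu$, some polynomial-time test distinguishes $P_{\mu'}$ from $Q_{\mu'}$ with vanishing error.*

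*Proof.* Apply the thinning (4) and then the given test. The argument in §4.1 shows that the error vanishes; it used $\mu<\mu_*$ only in its last sentence. ∎

For a fixed base model with $c\gamma=\mathbf 1$, it is conjectured that no polynomial-time test distinguishes $P_{\mu'}$ from $Q_{\mu'}$ with vanishing error when $\mu'\lambda^2<1$ (Decelle et al., 2011; see Hopkins & Steurer, 2017, for evidence). Under this conjecture, whenever $\mu\lambda^2<1$, the best polynomial-time rate is $n^{-1/(4K)}$. The test with $w=\mathbf 1$ attains it.

## 5. Results for Two Families of Networks

Take $K=k$, as Yan et al. (2014) do, and let $\nu$ be uniform on $[-1,1]$.

The first family has two equal blocks, with $c_{11}=c_{22}=1+\lambda$ and $c_{12}=1-\lambda$. Here $\mu_*=\lambda^{-2}$ (Mossel et al., 2015). The critical value of $\epsilon$ is $n^{-1/8}$ when $\mu\lambda^2<1$, and $n^{-1/4}$ when $\mu\lambda^2>1$. Equivalently, detecting a given small $\epsilon$ takes on the order of $\epsilon^{-8}$ nodes on one side of the threshold and $\epsilon^{-4}$ on the other. The simulations in Fig. 3 of Yan et al. use $c_{12}/c_{11}=0.15$, for which the jump occurs at $\mu\approx1.83$. No calibration of their likelihood ratio, or of any other statistic, can remove it.

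In this family the faster rate is also attainable in polynomial time. Above the Kesten–Stigum threshold, the algorithm of Mohanty et al. (2024, Theorem 1.2) finds a labeling with constant correlation to the truth, even after $\delta n$ arbitrary edge changes, for some $\delta>0$. For $p_0$ near one, the graph formed from $B^0$ can be coupled to such an ordinary model with $o(n)$ changes. The indicator of either estimated block then has two separated profile values. We can therefore replace Steps 2 and 3 by $\lceil\log n\rceil$ runs of that algorithm, and keep the analysis of Steps 4 and 5.

The second family consists of planted partitions with $k\ge5$. For suitable affinities, $\mu_*<\lambda^{-2}$ (Banks et al., 2016). Between the two thresholds, Theorem 1 gives a consistent test as soon as $\epsilon\gg n^{-1/4}$. Under the conjecture above, no efficient test is consistent when $\epsilon=O(n^{-1/(4k)})$. With five blocks, this is the difference between $\epsilon^{-4}$ and $\epsilon^{-20}$ nodes.

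## 6. Conclusion

In a sparse graph, the evidence for degree correction depends on the evidence for communities. An ordinary block model can use any block that the communities do not demand to imitate the degrees. For primitive models we have found the resulting detection boundary, up to constant factors, on both sides of the community detection threshold.

Several questions remain. We do not treat $\mu=\mu_*$. Above it, our bounds for imprimitive models agree only when $\lfloor K/j\rfloor=\lfloor K/k\rfloor$. For equal expected degrees above the Kesten–Stigum threshold, we have given an efficient optimal test only for two symmetric blocks. The critical value in (3) is conservative, and we make no claim about performance on small networks. Finally, we do not know whether the likelihood ratio of Yan et al., calibrated over the whole of $H_0$, attains the optimal rates.

## Appendix A. Behavior of the Likelihood under Matched Moments

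We prove Proposition 2. Condition on $G$; all bounds are uniform in it. Put $s_n=n^{1/2}\epsilon^{2L}$, which is bounded.

*Decoupling the nodes.* Let $P^0$ be the law of the graph when every $\theta_u=1$. Put
$$\beta_u=\frac\mu n\sum_vc_{G_uG_v},\qquad X_r=n^{-1/2}\sum_{u:G_u=r}\xi_u,\qquad S=\frac\mu2\sum_{r,s}c_{rs}X_rX_s .$$
Since $\theta_u\theta_v-1=\epsilon\xi_u+\epsilon\xi_v+\epsilon^2\xi_u\xi_v$,
$$\frac{dP(\cdot\mid\xi)}{dP^0}=e^{-\epsilon^2S}\prod_u(1+\epsilon\xi_u)^{d_u}e^{-\epsilon\beta_u\xi_u}.$$
Define
$$h_u(d)=\int(1+\epsilon x)^de^{-\epsilon\beta_ux}\,\nu(dx),\qquad dM=\prod_uh_u(d_u)\,dP^0,$$
and define $h'_u$ and $M'$ in the same way from $\nu'$. Then $M=E_\xi\{e^{\epsilon^2S}P(\cdot\mid\xi)\}$.

The $X_r$ are uniformly sub-Gaussian, so $E(e^{t|S|})\le C$ for some $t>0$. Hence
$$\|M-P^\nu_{\mu,\epsilon}\|_{TV}\le E\big|e^{\epsilon^2S}-1\big|\to0,\tag{A1}$$
and likewise for $M'$ and $\nu'$. We shall show that $\log(dM'/dM)=O_P(1)$ under $P^\nu_{\mu,\epsilon}$.

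*One node.* Let $\phi_u=h'_u/h_u-1$. For $|y|\le\epsilon$, Leibniz's rule bounds the $2L$th derivative of $(1+y)^de^{-\beta_uy}$ in absolute value by $(d+\beta_u)^{2L}(1+\epsilon)^de^{\epsilon\beta_u}$. The Taylor polynomial of degree $2L-1$ has the same integral under $\nu$ and $\nu'$. Also $h_u(d)\ge(1-\epsilon)^de^{-\epsilon\beta_u}$, and the $\beta_u$ are bounded. For $\epsilon\le1/5$ it follows that
$$|\phi_u(d)|\le C\epsilon^{2L}2^d.\tag{A2}$$
Given $\xi$, each exponential moment of $d_u$ is uniformly bounded. Thus $E\sum_u\phi_u(d_u)^2=O(s_n^2)$ and $E\sum_u|\phi_u(d_u)|^3\to0$. In particular $\max_u|\phi_u(d_u)|\to0$ in probability, and
$$\log\frac{dM'}{dM}=\sum_u\phi_u(d_u)+O_P(s_n^2).\tag{A3}$$

*The conditional variance.* The Poincaré inequality for independent Poisson variables states that
$$\mathrm{var}f(B)\le\sum_{u,v}E(B_{uv})\,E\big[\{f(B+e_{uv})-f(B)\}^2\big],\tag{A4}$$
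where $B+e_{uv}$ has one more arc from $u$ to $v$. By (A2), adding this arc changes the sum in (A3) by at most $C\epsilon^{2L}(2^{d_u}+2^{d_v})$. The variance of that sum given $\xi$ is therefore $O(s_n^2)$.

*The conditional mean.* Given $\xi$, the degree $d_u$ is a Poisson variable plus twice an independent Poisson variable of mean $O(1/n)$. The mean of the first differs from $\theta_u\beta_u$ by at most $Cn^{-1/2}(1+\max_r|X_r|)$. For functions bounded by $2^d$, the Poisson expectation is uniformly Lipschitz in the mean on bounded intervals. Hence
$$E\{\phi_u(d_u)\mid\xi\}=\bar\phi_u(\xi_u)+O\big\{\epsilon^{2L}n^{-1/2}(1+\max_r|X_r|)\big\},$$
where $\bar\phi_u(x)$ is the mean of $\phi_u$ under $\mathrm{Poi}\{(1+\epsilon x)\beta_u\}$. The error terms sum to $O_P(s_n)$.

Let $p_u$ be the probability mass function of $\mathrm{Poi}(\beta_u)$. Then $p_uh_u$ and $p_uh'_u$ are the mass functions of $\mathrm{Poi}\{(1+\epsilon x)\beta_u\}$ mixed over $\nu$ and $\nu'$, respectively. So
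$$\int\bar\phi_u\,d\nu=\sum_dp_u(d)\{h'_u(d)-h_u(d)\}=0.$$
The $\bar\phi_u(\xi_u)$ are thus independent, centered and $O(\epsilon^{2L})$, and their sum is $O_P(s_n)$.

It follows that (A3) is $O_P(1)$. For any event $E_n$ and any $x$,
$$M(E_n)\le e^xM'(E_n)+M\{\log(dM'/dM)<-x\}.$$
By (A1), $P^{\nu'}_{\mu,\epsilon}(E_n)\to0$ therefore implies $P^\nu_{\mu,\epsilon}(E_n)\to0$. The bounds are uniform in $G$, so this remains true after averaging over $G$. Exchanging $\nu$ and $\nu'$ completes the proof. ∎

## Appendix B. Behavior of the Posterior above the Threshold

We prove Proposition 3, writing $\mu$ for $\mu_0$. Let $\pi_A$ be the posterior over labelings under $P_\mu$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. Define the overlap of two labelings, and its standardized version, by
$$R(g,g')_{rs}=\frac1n\#\{u:g_u=r,\ g'_u=s\},\qquad Z=\Gamma^{-1/2}(R-\gamma\gamma^T)\Gamma^{-1/2}.$$

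We use the following theorem of Abbe & Sandon (2018), which transfers to the Poisson model as explained in §2. If $c\gamma=\mathbf 1$ and $\mu\lambda^2>1$, there are $\delta_0>0$ and an algorithm which, under $P_\mu$, returns a set of nodes $U$ such that, with high probability, the fractions of some two blocks lying in $U$ differ by at least $\delta_0$.

The next lemma is a form of a result of Mossel et al. (2024), and the truncation by posterior overlaps is theirs. We give the proof for our model.

**Lemma 2.** *Under the conditions of Proposition 3, let $(A,G)\sim P_\mu$ and $g\sim\pi_A$. There is no subsequence along which $\Delta R(G,g)\to0$ in probability.*

*Proof.* Suppose that there is one, and work along it. Given $A$, the labelings $G$ and $g$ are independent draws from $\pi_A$.

Let $\mathcal L=dP_\mu/dQ_\mu$. Under $\mathrm{Poi}(t)$, the product of the likelihood ratios for means $x$ and $y$ has expectation $e^{(x-t)(y-t)/t}$. So for any set $\mathcal R$ of matrices,
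$$E_{Q_\mu}\big\{\mathcal L^2\,\pi_A^{\otimes2}(R\in\mathcal R)\big\}=E\big[e^{n\mu\Phi(R)/2}\,1\{R\in\mathcal R\}\big],\qquad\Phi(R)=\mathrm{tr}(R^T\Delta R\Delta).\tag{B1}$$
On the right, $nR$ is multinomial with cell probabilities $\gamma\gamma^T$. We have $|\Phi(R)|\le C\|\Delta R\|$. Since $\Delta\gamma=0$, we also have $\Phi(R)\le\lambda^2\|Z\|^2$.

Fix $\delta>0$ and take $\mathcal R=\{\|Z\|\ge\delta,\ \|\Delta R\|\le\delta'\}$. The multinomial probability of $\|Z\|\ge\delta$ is exponentially small, and hence so is (B1) when $\delta'$ is small enough. Because $\mathcal L\le n^{-1}+n\mathcal L^2$, the probability that $R(G,g)\in\mathcal R$ tends to zero. Our supposition therefore implies that $Z(G,g)\to0$ in probability.

Suppose first that $\mu\lambda^2<1$. On $\|Z\|\le\delta$, with $\delta$ small, Stirling's formula bounds the multinomial probability of each $R$ by
$$Cn^{-(k^2-1)/2}\exp\{-n(1-C\delta)\|Z\|^2/2\}.$$
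Choose $\delta$ so that $1-C\delta>\mu\lambda^2$. With $\mathcal R=\{\|Z\|\le\delta\}$, the right side of (B1) is bounded by a Riemann sum for a convergent Gaussian integral, so it is $O(1)$.

The event $\mathcal G=\{\pi_A^{\otimes2}(\|Z\|\le\delta)\ge1/2\}$ therefore satisfies $P_\mu(\mathcal G)\to1$ and $E_{Q_\mu}(\mathcal L^21_{\mathcal G})\le C$. By Cauchy–Schwarz, $P_\mu(E_n)\le o(1)+\{CQ_\mu(E_n)\}^{1/2}$ for all events $E_n$. This contradicts $\mu>\mu_*$.

Suppose instead that $\mu\lambda^2>1$. With $U$ from the theorem above, put
$$z_u=1\{u\in U\}-|U|/n,\qquad \chi_r=e_r-\gamma,\qquad V_{uv}=E(\chi_{G_u}^T\chi_{G_v}\mid A),$$
where $e_r$ is the $r$th coordinate vector. The theorem implies that $E\|n^{-1}\sum_uz_u\chi_{G_u}\|^2$ is bounded away from zero. On the other hand, this expectation equals
$$E\Big(\frac1{n^2}\sum_{u,v}z_uz_vV_{uv}\Big)\le\Big\{E\Big(\frac1{n^2}\sum_{u,v}V_{uv}^2\Big)\Big\}^{1/2}=\Big\{E\Big\|\frac1n\sum_u\chi_{G_u}\chi_{g_u}^T\Big\|^2\Big\}^{1/2}.$$
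The last matrix is $(I-\gamma\mathbf 1^T)R(G,g)(I-\mathbf 1\gamma^T)$. It is bounded and tends to zero in probability, since $Z\to0$. This is again a contradiction. ∎

*Proof of Proposition 3.* Pass to a further subsequence along which $R(G,g)$ converges in distribution. By Lemma 2, the support of the limit contains a matrix $R^*$ with $\Delta R^*e_a\ne0$ for some block $a$. Put $\rho^*=cR^*e_a$. This vector is positive. It is not constant, because it differs by a constant from $\Delta R^*e_a$, which is non-zero and orthogonal to $\gamma$.

Consider the following constrained free energy, of the kind introduced by Franz & Parisi (1995):
$$F(A,G)=\log\sum_g\pi_A(g)\exp\{-n\|R(G,g)-R^*\|\}\le0 .$$
Adding or deleting an edge changes $F$ by at most $\log(c_{\max}/c_{\min})$. Changing one entry of $G$, with $A$ fixed, changes it by at most $2$.

By (A4), $\mathrm{var}(F\mid G)=O(n)$. If two labelings differ at one node, their graphs can be coupled to differ in $O(1)$ edges on average. So $E(F\mid G)$ has bounded differences, and the Efron–Stein inequality gives $\mathrm{var}(F)=O(n)$ under $P_\mu$.

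Fix $\delta>0$. Since $R^*$ lies in the support of the limit, the expected posterior mass of $\{g:\|R(G,g)-R^*\|<\delta\}$ is eventually bounded below. Thus $F\ge-\delta n-C$ with probability bounded below. Chebyshev's inequality then gives $E(F)\ge-\delta n-O(n^{1/2})$. As $\delta$ is arbitrary, $F/n\to0$ in probability.

The laws $P_\mu$ and $P^\nu_{\mu,\epsilon}$ can be coupled with the same $G$ so that the graphs differ in $O(\epsilon n)=o(n)$ edges on average. Hence $F/n\to0$ under $P^\nu_{\mu,\epsilon}$ as well. Under that law, $(A,\sigma\circ G)$ has the same distribution as $(A,G)$ for every symmetry $\sigma$. So for any fixed $\delta>0$, with high probability and simultaneously for all $\sigma$,
$$\pi_A\big\{g:\|R(\sigma\circ G,g)-R^*\|<\delta\big\}\ \ge\ e^{F(A,\sigma\circ G)}-e^{-\delta n}\ \ge\ e^{-\eta n/4}.\tag{B2}$$

Choose rational $(\gamma',c')$ close to $(\gamma,\mu c)$. With high probability the graph has at most $\mu n$ edges. On that event, a sufficiently close choice changes every posterior probability by a factor of at most $e^{\eta n/4}$. Each set in (B2) then has mass at least $e^{-\eta n/2}$ under the new posterior, and $\lceil e^{\eta n}\rceil$ draws hit all of these sets with high probability.

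Finally, let $g$ belong to the set indexed by $\sigma$, and let $w_u=1\{g_u=a\}$. Then
$$\rho_r(w)=\frac1n\sum_vc_{\sigma(r)\sigma(G_v)}\,w_v+O(\epsilon)=\rho^*_{\sigma(r)}+O(\delta+\epsilon).$$
Taking $\delta$ small compared with $\eta$ completes the proof. ∎
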